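# Unbiased Monte Carlo Evaluation and Exact Sampling of the Weakly Coupled $\Phi^4_3$ Field without Ultraviolet or Volume Cutoff

Claude

*Autonomous unpublished manuscript*

The Euclidean $\Phi^4$ measure on the whole of $R^3$ is considered for unit mass and sufficiently small coupling. An algorithm is constructed that returns unbiased measurements of one exact realization of the field, at bounded expected cost per measurement. It gives unbiased estimators of finite variance and finite expected cost for all smeared Schwinger functions. It also gives, at finite expected cost, exact samples of the smoothed field at finitely many points and at arbitrarily fine resolution. Cost is counted in real-number operations, with explicit free-field kernels available at unit cost.

## 1. INTRODUCTION

The functional integrals of Euclidean field theory are defined by two limits, one in the resolution and one in the volume. We consider the quartic model in three dimensions. Fix a smooth radial function $\varrho:R^3\to[0,1]$, equal to 1 for $|k|\le1/2$ and to 0 for $|k|\ge1$, such that $(1-\varrho^2)^{1/2}$ is smooth. Let $L\ge 1$ be an integer and $\Lambda\in\{2,4,8,\dots\}$. Let $X_\Lambda$ be the centered Gaussian field on the torus $\mathbb T=(R/LZ)^3$ whose covariance $\mathcal C$ has the Fourier multiplier $\varrho(2k/\Lambda)^2/(1+|k|^2)$. Put

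$$V(\varphi)=\int_{\mathbb T}\Big[\lambda\varphi^4+\Big(-6\lambda\,\mathcal C(0)+48\lambda^2\int_{\mathbb T}\mathcal C^3\Big)\varphi^2\Big]dx. \tag{1.1}$$

Let $\mu_{L,\Lambda}$ be the law of $X_\Lambda$, weighted by $e^{-V}$ and normalized. Fields on $\mathbb T$ are regarded as periodic fields on $R^3$. The integrals to be evaluated are

$$\int F(\varphi(f_1),\dots,\varphi(f_n))\,d\mu=\lim_{L\to\infty}\lim_{\Lambda\to\infty}\int F(\varphi(f_1),\dots,\varphi(f_n))\,d\mu_{L,\Lambda}. \tag{1.2}$$

The weakly coupled theory in infinite volume was constructed by Feldman and Osterwalder [11] and by Magnen and Sénéor [16].

A simulation at fixed $L$ and $\Lambda$ has two systematic errors, and confidence intervals reveal neither. For Feynman–Kac integrals, Wagner [19] removed the discretization error by expanding the exponential and drawing the order of the term at random. Later work produced exact samplers for diffusions [4, 8] and general debiasing methods [18]. Infinite systems of spins, contours and points can also be sampled exactly in suitable regimes [12, 1].

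These methods do not directly cover (1.2). The expansion of $e^{-V}$ violates the integrability condition (3.1) of [19]. Every unit cube contains infinitely many unbounded interacting variables. Already on a torus, the limit measure is singular with respect to the free field [2]. We know of no earlier exact sampler, or unbiased estimator of finite variance and cost, for an interacting continuum field on $R^2$ or $R^3$.

In this paper both systematic errors are removed. Unit cost is charged for a real arithmetic operation, comparison, integer part, memory access or uniform random number. The same is charged for a value of an elementary function, of the error function, of $(1-\Delta)f$ for a test function $f$, or of a *free kernel*. The free kernels are the Fourier transforms of the explicit smooth, compactly supported multipliers used below. They are built from $\varrho$ and do not involve $\lambda$.

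**THEOREM.** *There is $\lambda_0>0$ such that the following holds for $0<\lambda\le\lambda_0$.*

(i) *There is a probability measure $\mu$ on $\mathcal S'(R^3)$ satisfying (1.2) for all Schwartz functions $f_l$ and all continuous $F$ of polynomial growth.*

(ii) *There is an algorithm that receives Schwartz functions $f_1,f_2,\dots$ and returns numbers $\Xi_1,\Xi_2,\dots$, each at an expected cost bounded by a constant depending only on $\varrho$. On an extension of the probability space there are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable field $\varphi$ with law $\mu$, such that the $\Xi_l$ are independent given $\mathcal G$ and*
$$E(\Xi_l\mid\mathcal G)=\varphi(f_l).$$
*The $\Xi_l$ have moments of all orders. In particular, $\Xi_1\cdots\Xi_n$ is an unbiased estimator of the Schwinger function $\int\varphi(f_1)\cdots\varphi(f_n)\,d\mu$, with finite variance and expected cost $O(n)$.*

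(iii) *If $F\in C^2(R^n)$ has second derivatives of polynomial growth and can be evaluated at unit cost, then (1.2) has an unbiased estimator of finite variance and finite expected cost.*

(iv) *Let $N$ be a power of two, and let $\varphi^{(N)}$ be the field smoothed by the multiplier $\varrho(k/N)$. For distinct $x_1,\dots,x_n\in R^3$, the law of $(\varphi^{(N)}(x_1),\dots,\varphi^{(N)}(x_n))$ under $\mu$ can be sampled exactly at finite expected cost.*

In Section 2 the measure is written as a Feynman–Kac integral in which the momentum scale plays the role of time. This rests on Polchinski's equation [17]. Shifted reference measures and truncated solutions of flow equations occur in [2, 13, 9], and the use of positivity against large fields is classical [3]. Here the truncation is arranged so that the killing rate has a *nonnegative unbiased estimator that reads only finitely many random variables*. That estimator is built in Section 3 from random Taylor expansions and branching (cf. [6, 14]). In Section 4, Wagner's expansion turns the integral into a dilute polymer gas with nonnegative weights. The gas is sampled by a recursion in the spirit of [12, 1, 5], which proves (i)–(iii). Section 5 proves (iv), using [15] and an idea from [10]. Section 6 discusses limitations.

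## 2. BASIC PROPERTIES

Constants $C,c>0$ do not depend on $t,\lambda,L,\Lambda$, and $\lambda$ is taken small in terms of them. An operator, its multiplier and its kernel are denoted by the same letter. Put

$$Q_0=\frac{\varrho(k)}{(1+|k|^2)^{1/2}},\qquad Q_j=\frac{\varrho(2^{-j}k)\,(1-\varrho(2^{1-j}k)^2)^{1/2}}{(1+|k|^2)^{1/2}}\quad(j\ge1).$$

For $j\ge1$, $Q_j$ is supported in $2^{j-2}\le|k|\le2^j$. Let $\Gamma_t=Q_j^2/\log2$ for $2^j\le t<2^{j+1}$. Then $\mathcal C=\int_1^\Lambda\Gamma_t\,dt/t$. So $X_\Lambda$ is the final value of a Gaussian process $X_t$ with independent increments and $X_1=0$.

The field $X_t$ lies in the space $\mathcal E_t$ of real trigonometric polynomials on $\mathbb T$ with frequencies $|k|\le t$. The operator $J_t=\varrho(k/2t)$ is the identity on $\mathcal E_t$ and maps into $\mathcal E_{2t}$.

Write $D=t\,\partial_t$. For a functional $U$, let $\nabla U$ be its $L^2$ gradient. Let $\Delta_tU=E\,U''[\zeta,\zeta]$, where $\zeta$ is centered Gaussian with covariance $\Gamma_t$. Define

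$$\mathcal HU=DU+\tfrac12\Delta_tU-\tfrac12\langle\nabla U,\Gamma_t\nabla U\rangle .$$

Set $q=10^4$. A *displacement* is a random vector $\eta\in R^3$ with density $p(\eta)\propto(1+|\eta|)^{-q-4}$. A *rule* is a procedure that, given $t$, returns a weight $\xi$ and points $y_1,\dots,y_m$ at bounded expected cost, and has three properties.

- It makes a bounded number of random choices, whose law does not depend on $\lambda,L,\Lambda$.
- The points are linear combinations, with bounded coefficients, of the displacements drawn.
- For each outcome, $\xi$ converges as $\Lambda\to\infty$ with $L$ fixed, and as $L,\Lambda\to\infty$. The limits are computable at the same cost, and define the rule for $\Lambda=\infty$ and for $L=\Lambda=\infty$.

There are two basic examples. Let $A$ be a multiplier supported in $|k|\le4t$, with $|\partial^\beta A|\le C_\beta t^{r-|\beta|}$. Taking $y=\eta/t$ and $\xi=t^{-3}A(-y)/p(\eta)$, with $A(-y)$ the kernel, gives

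$$A\psi(x)=E\,\xi\,\psi(x+y),\qquad|\xi|(1+t|y|)^2\le Ct^r. \tag{2.1}$$

This applies to $\Gamma_t$, $J_t$, $DJ_t$ and $\partial_xJ_{2t}$, with $r=-2,0,0,1$.

Next, the periodized kernel of $\Gamma_t$ at $y$ has an unbiased estimator bounded by $Ct$. Reduce $y$ to the centered period cell, draw $n\in Z^3$ with probability $\pi_n\ge c(1+|n|)^{-6}$, and return $\Gamma_t(y+Ln)/\pi_n$. As $L\to\infty$, this tends to $1_{n=0}\Gamma_t(y)/\pi_0$.

A family $P_t$ of homogeneous polynomials of degree $m$ has *order* $r$ if some rule gives

$$P_t(\psi)=E\,\xi\int_{\mathbb T}\prod_{i=1}^m\psi(x+y_i)\,dx\quad(\psi\in\mathcal E_{2t}),\qquad|\xi|(1+t\max_i|y_i|)^2\le Ct^r. \tag{2.2}$$

We now solve $\mathcal HW=\text{const}$ in powers of $\lambda$. The coefficients $W^{n,m}$, with $n\ge1$ and even $2\le m\le2n+2$, are defined for increasing $n$ and, within each $n$, for decreasing $m$. All other coefficients are zero. Put $W^{1,4}=\int\psi^4$ and

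$$A^{n,m}_t=\tfrac12\Delta_tW_t^{n,m+2}-\tfrac12\sum_{\substack{n_1+n_2=n\\ m_1+m_2=m+2}}\langle\nabla W_t^{n_1,m_1},\Gamma_t\nabla W_t^{n_2,m_2}\rangle .$$

For $(n,m)=(1,2)$ and $(2,2)$, write $A_u^{n,2}=\alpha^n_u\int\psi^2+\tilde A^n_u$, where $\tilde A^n_u$ vanishes on constants, and put

$$W_t^{n,2}=-\int_1^t\alpha_u^n\frac{du}u\int\psi^2+\int_t^\Lambda\tilde A_u^n\frac{du}u .$$

In the remaining cases put $W^{n,m}_t=\int_t^\Lambda A_u^{n,m}\,du/u$. Thus $DW^{n,m}=-A^{n,m}$.

**PROPOSITION 1.** *Let $a=15/26$ and $r(n,m)=(2n+2-m)a-2(n-1)$. Then $W^{n,m}$ and every term of $A^{n,m}$ have order $r(n,m)$, with constants depending on $n$. The polynomial $W=\sum_{n\le11}\sum_m\lambda^nW^{n,m}$ satisfies $W_\Lambda=V$.*

*Proof.* A finite sum is represented by choosing a term at random. Let $P,P'$ have orders $r,r'$.

(a) The operator $\Delta_t$ replaces two factors in (2.2) by a value of the periodized kernel. Since $1\le2a$, the polynomial $\Delta_tP$ has order $r+2a$.

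(b) In $\langle\nabla P,\Gamma_t\nabla P'\rangle$, a point $y_i$ is joined to a point $y'_j$ by (2.1). The remaining points are $y_l$ and $y_i+y-y_j'+y_l'$. The weights multiply, so the order is $r+r'-2$.

(c) If $r<0$, then $\int_t^\Lambda P_u\,du/u$ has order $r$. Indeed, $\mathcal E_{2t}\subset\mathcal E_{2u}$. Draw $u\in[t,\infty)$ with density proportional to $u^{r-1}$, and multiply the weight at $u$ by $|r|^{-1}(t/u)^r1_{u\le\Lambda}$.

(d) Let $m=2$ and $0<r<2$. With $y=y_2-y_1$,

$$P_u(\psi)=(E\xi)\int\psi^2-\tfrac12E\,\xi\int(\psi(x+y)-\psi(x))^2dx .$$

The first term, integrated over $[1,t]$ against $du/u$, has order $r$. To see this, draw $u\in(0,t)$ with density proportional to $u^{r-1}$ and give weight zero to $u<1$.

Consider the second term on $\mathcal E_{2t}$, where $t\le u$. If $t|y|>1$, expand the square. If $t|y|\le1$, write each difference as $\int_0^1y\cdot\partial_xJ_{2t}\psi(x+\theta y)\,d\theta$ and use (2.1). In both cases the new weight, multiplied by $(1+t\max|y_i|)^2$ for the new points, is at most

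$$Ct^2|y|^2|\xi|\le Ct^2u^{r-2}.$$

As in (c), the integral over $[t,\Lambda]$ has order $r$.

These operations preserve the properties of a rule. The numbers $r(1,2)$ and $r(2,2)$ lie in $(0,2)$, and every other $r(n,m)$ except $r(1,4)=0$ is negative. The orders follow by induction.

By construction, $W_\Lambda=\int[\lambda\psi^4+(\lambda b_1+\lambda^2b_2)\psi^2]$ with $b_1=-6\mathcal C(0)$ and some $b_2$. The formal series in $\lambda$ of $-\log E\exp(-W_\Lambda(\psi+X_\Lambda-X_t))$ obeys the same differential recursion and has the same terminal value. Its nonconstant coefficients are therefore the $W_t^{n,m}$.

Take $t=1$ and a constant field $\psi=z$. The coefficient of $z^2$ in the variance of the Wick power $\int:\!(z+X_\Lambda)^4\!:$ is $96L^3\int\mathcal C^3$. Since $W_1^{2,2}(z)=0$, we get $b_2=48\int\mathcal C^3$. ∎

The polynomial $W$ is useful only for moderate fields, so we saturate it at a level $R$ that grows with $t$. Put

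$$\varepsilon=\lambda^{1/13},\qquad s=(\lambda/t)^{1/13},\qquad\sigma=t^{1/2}s^{-1}=t^a/\varepsilon,\qquad R=t^{1/2}s^{-4}.$$

Then $s\le\varepsilon$, $DR=\frac{21}{26}R$, and

$$\sigma/R=s^3,\qquad\lambda R^2t^{-2}=s^5,\qquad t/R^2=s^8,\qquad\lambda R^4s^{55}=\lambda^4/t. \tag{2.3}$$

Let

$$\chi(z)=z(1+z^{56})^{-1/56},\qquad v(z)=z\chi(z)^3,\qquad g=4v-zv'=\frac{3z^{56}\,v}{1+z^{56}} .$$

These functions are analytic in a strip around the real axis. On the axis $g\ge c\min(|z|^{60},|z|)$, and in the strip $|g'|\le C\min(|z|^{59},1)$.

Write $z=\varphi/R$, $\psi=RJ_t\chi(z)$ and $W^\circ=W-\lambda W^{1,4}$. Define

$$U_t(\varphi)=\lambda R^4\int_{\mathbb T}v(z)\,dx+W_t^\circ(\psi). \tag{2.4}$$

A *plain expression of size* $S$ at $x$ is a sum of boundedly many terms

$$E\,\xi\,F_0(z(x))\,F_1(z(x+y_1))\cdots F_m(z(x+y_m)), \tag{2.5}$$

where $(\xi,y)$ is given by a rule, $|\xi|\le CS$, and $F_i\in\{1,\chi,\chi',v'\}$. These four functions and their derivatives are bounded in the strip. In a *marked expression*, $F_0$ is instead one of

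$$\chi-z,\quad\chi'-1,\quad\chi'',\quad\chi-z\chi',\quad v'-4\chi^3,\quad v''-12\chi^2 . \tag{2.6}$$

Each of these vanishes at zero and satisfies $|F_0'|\le C\min(|z|^{54},1)$ in the strip.

**PROPOSITION 2.** *For bounded $\varphi$, $\nabla U_t(\varphi)(x)$ is a plain expression of size $\lambda R^3$. For $\varphi\in\mathcal E_t$,*

$$\mathcal HU_t(\varphi)=c_t+\int_{\mathbb T}k_t(x)\,dx,\qquad k_t=\tfrac{21}{26}\lambda R^4g(z)+k_t'+k_t'', \tag{2.7}$$

*where $c_t$ does not depend on $\varphi$, $k'_t$ is marked of size $\lambda R^4s^5$, and $k''_t$ is plain of size $\lambda R^4s^{55}$.*

*Proof.* Take a polynomial of degree $m$ and order $r(n,m)$, multiply it by $\lambda^n$, and evaluate it at $\psi$. By (2.1)–(2.3), the result is the integral of a plain expression of size

$$\lambda^nt^{r(n,m)}R^m\le\lambda R^4s^{3(2n+2-m)+5(n-1)} . \tag{2.8}$$

Hence $W^\circ$ has size $\lambda R^4s^5$, and each derivative divides the size by $R$. The first assertion follows from

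$$\nabla U=\lambda R^3v'(z)+\chi'(z)\,J_t\nabla W^\circ(\psi).$$

Apart from a constant, $(\mathcal HW)(\psi)$ consists of the quadratic terms with $12\le n_1+n_2\le22$. By (2.8), they give $k_t''$.

It remains to compare $\mathcal HU(\varphi)$ with $(\mathcal HW)(\psi)$. Since $J_t\varphi=\varphi$ and $(DJ_t)\varphi=0$,

$$R\chi(z)-\psi=R(1-J_t)(\chi(z)-z), \tag{2.9}$$

$$D\psi=R\,(DJ_t)(\chi(z)-z)+\tfrac{21}{26}R\,J_t(\chi(z)-z\chi'(z)).$$

First,

$$DU-(DW)(\psi)=\tfrac{21}{26}\lambda R^4\int g(z)+\langle\nabla W^\circ,D\psi\rangle .$$

The last term has size $\lambda R^4s^5$, and each of its summands contains a factor from (2.6).

Second, with $\Gamma_t(0)$ denoting the value of the periodized kernel,

$$\begin{aligned}\Delta_tU-(\Delta_tW)(\psi)={}&\lambda\Gamma_t(0)\int(R^2v''(z)-12\psi^2)+\Gamma_t(0)R^{-1}\langle J_t\nabla W^\circ,\chi''(z)\rangle\\&+E\big\{W^{\circ\prime\prime}[J_t(\chi'(z)\zeta),J_t(\chi'(z)\zeta)]-W^{\circ\prime\prime}[J_t\zeta,J_t\zeta]\big\}.\end{aligned}$$

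In the first integral, add and subtract $12R^2\chi^2$ and use (2.9). In the last line, use $\chi'_1\chi'_2-1=(\chi_1'-1)\chi_2'+(\chi'_2-1)$ at the two contracted points. Every summand then contains a factor from (2.6), and has size at most $\lambda R^4\,t/R^2=\lambda R^4s^8$.

Third, put $B=4\lambda\psi^3+J_t\nabla W^\circ$. Since $\Gamma_tB=\Gamma_t\nabla W$, the quadratic terms differ by $\langle\nabla U-B,\Gamma_t(\nabla U+B)\rangle$, where

$$\nabla U-B=\lambda R^3(v'-4\chi^3)+4\lambda((R\chi)^3-\psi^3)+(\chi'-1)J_t\nabla W^\circ .$$

By (2.9), every summand again contains a factor from (2.6). The size is $(\lambda R^3)^2t^{-2}=\lambda R^4s^5$.

In each of these summands, translate the integration variable so that the factor from (2.6) is evaluated at $x$. This gives $k'_t$. ∎

The gradient $\nabla U_t$ is bounded and Lipschitz in the supremum norm. Hence the equation

$$\varphi_t=X_t-\int_1^t\Gamma_u\nabla U_u(\varphi_u)\,\frac{du}u \tag{2.10}$$

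has a unique pathwise solution, and $\varphi_t\in\mathcal E_t$. The problem is finite-dimensional. Itô's formula for $U_t(X_t)$ and Girsanov's theorem give, for $T\le\Lambda$ and bounded $F$,

$$E\,F(X_T)e^{-U_T(X_T)}=e^{-U_1(0)}\,E\,F(\varphi_T)\exp\Big(-\int_1^T\mathcal HU_t(\varphi_t)\frac{dt}t\Big). \tag{2.11}$$

## 3. UNBIASED ESTIMATORS

We first express $X$ through independent variables. The Lévy–Ciesielski series writes Brownian motion on $[0,1]$ as a sum of Schauder functions $S$ with standard normal coefficients. Generation $l\ge0$ consists of at most $2^l$ functions, bounded by $C2^{-l/2}$, of which at most one is nonzero at any point.

Consider indices $i=(j,c,S)$, with $j\ge0$, $c\in2^{-j}Z^3$ and $S$ of generation $l$. Put

$$X_t(x)=\sum_ie_i(t,x)\,w_i,\qquad e_i(t,x)=2^{-3j/2}Q_j(x-c)\,S\big(\min(1,(\log_2t-j)_+)\big). \tag{3.1}$$

Let the $w_i$ be standard normal, $L$-periodic in $c$, and otherwise independent. Then (3.1) has the required law. Indeed, the lattice sum in its covariance equals the corresponding integral, because the frequencies involved are at most $2^{j+1}<2\pi2^j$. The coefficient $e_i$ vanishes if $2^j\ge t$, and for every $K$,

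$$|e_i(t,x)|\le C_K2^{(j-l)/2}(1+2^j|x-c|)^{-K}. \tag{3.2}$$

Call $i$ a *defect* if $|w_i|>b_i:=(1+j+l)/\varepsilon$. A defect is *near* $x$ if $|x-c|\le|w_i|^{1/3}$. Let $M(x)$ be the maximum of $1/\varepsilon$ and of the $|w_i|$ over the defects near $x$.

In this section the array $w$ is fixed, and only finitely many defects are near points of any bounded set. The cutoffs may be infinite. The array is periodic if $L<\infty$.

If $i$ is not a defect near $x$, then $|w_i|\le b_i(1+|x-c|)^3$. To estimate $X_t(x)$, sum exactly over the defects near $x$, and estimate the rest from one random index:

- Draw $j$ uniformly from $0,\dots,\lfloor\log_2t\rfloor$.
- Draw $l$ with probability proportional to $2^{-l/4}$, and take the relevant $S$.
- Put $c=2^{-j}\lfloor2^jx+\eta\rfloor$, where $\eta$ is a displacement.

Unless this index is a defect near $x$, add $e_iw_i$ divided by its probability. By (3.2), the added term is at most $Ct^{1/2}(1+\log t)^2/\varepsilon$ in modulus. The result $\hat X$ is unbiased, and for every outcome

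$$|\hat X_t(x)-X_t(x)|\le C_1\sigma,\qquad|X_t(x)|\le CM(x)t^a. \tag{3.3}$$

Two procedures are now defined recursively. Every call uses fresh random choices and the same $w$.

*Reading of $\varphi_t(x)$.* Compute $\hat X_t(x)$. With probability $\varepsilon$, draw $\log u$ uniformly from $[0,\log t]$, and subtract $\varepsilon^{-1}\log t$ times an estimate of the plain expression $\Gamma_u\nabla U_u(x)$.

*Estimate of an expression.* For each term (2.5), run its rule and estimate the factors independently. For a factor $F(z(x))$, draw $n\ge1$ with probability $(1-\varepsilon)\varepsilon^{n-1}$ by tossing $\varepsilon$-coins. Take $n+1$ readings at $x$, divide them by $R$ to get $z_0,\dots,z_n$, and return

$$\hat F=F(z_0)+\frac{F^{(n)}(z_0)}{n!\,(1-\varepsilon)\varepsilon^{n-1}}\prod_{i=1}^n(z_i-z_0). \tag{3.4}$$

Power series arithmetic computes (3.4) at a cost polynomial in $n$. Let $\hat k$ be the resulting estimate of $k_t(x)$ from (2.7), with $g$ also estimated by (3.4), plus a constant $C_2\lambda^4/t$.

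The random choices made for $\hat k$ form a *tree* $\tau$ with root $(t,x)$. Its law $P_{t,x}$ does not depend on $w$. The *sites* of $\tau$ are the points at which readings are taken and the centers $c$ of the indices drawn. Let $\rho(\tau)$ be the largest distance from $x$ to a site. Let $\|\tau\|$ be the number of random choices plus the number of sites.

We also need a law $P^*_{t,x}$ with heavier tails. It is obtained by replacing the coin probability $\varepsilon$ with a small fixed $\varepsilon_0$, and $p$ with $p_*(\eta)\propto(1+|\eta|)^{-4}$.

**PROPOSITION 3.** *For suitable $\varepsilon_0,C_0,C_2$ and small $\lambda$, the following holds.*

(i) *Under both laws, $\|\tau\|$ has a uniformly bounded exponential moment. The density $dP/dP^*$ is explicit, and*
$$e^{2\|\tau\|}(1+\rho(\tau))^q\,\frac{dP}{dP^*}(\tau)\le C. \tag{3.5}$$

(ii) *Every reading is bounded by $CM(x)t^a$, and lies within $(C_1+2)\sigma$ of its mean $\varphi_t(x)$. Estimates of expressions are unbiased for their values at this field. For finite cutoffs, $\varphi_t$ is the solution of (2.10).*

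(iii) *For every tree,*
$$0\le\hat k\le C_0\lambda^4t^{-1}(\varepsilon M(x))^{55}. \tag{3.6}$$

*Proof.* (i) Each successful coin causes a bounded number of further choices, not counting those caused by later successes. So the branching is subcritical for small $\varepsilon_0$, and $\|\tau\|\le C(1+n)$, where $n$ counts the successes. Moreover,

$$1+\rho\le C\prod(1+|\eta|),\qquad\frac{dP}{dP^*}\le(\varepsilon/\varepsilon_0)^nC^{\|\tau\|}\prod(1+|\eta|)^{-q},$$

with products over all displacements. The left side of (3.5) is thus at most $C^{1+n}(\varepsilon/\varepsilon_0)^n\le C$.

(ii) Suppose that $z_0,\dots,z_n$, real or complex, lie within $(C_1+4)s^3$ of a real number $z$. Apply Cauchy's estimate to $F'$ on the circle of radius $s/2$ about $z_0$. It bounds the second term of (3.4) by $Cs^3(Cs^2/\varepsilon)^{n-1}\sup|F'|$. As $s\le\varepsilon$,

$$|\hat F-F(z)|\le Cs^3\sup_{|\zeta-z|\le s}|F'(\zeta)|. \tag{3.7}$$

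In particular, the factors of a plain expression have bounded estimates.

The expression $\Gamma_u\nabla U_u$ has size $\lambda R_u^3u^{-2}=\varepsilon u^{1/2-1/13}$. Induction from the leaves of the tree, using (3.3) and (3.7) with $z=X/R$, shows that the term subtracted in a reading is at most $Ct^{1/2}\le\sigma$ in modulus. This proves the bounds on readings.

Given $z_0$, the mean of (3.4) is the Taylor series of $F(\varphi_t(x)/R)$ about $z_0$. So estimates of expressions are unbiased. The mean of a reading therefore satisfies (2.10), whose solution is unique.

(iii) Use (3.7) with $z=\varphi_t(x)/R$. If $|z|\ge C's$, with $C'$ large, then

$$\hat g\ge c\min(|z|^{60},|z|),\qquad|\hat k'|\le C\lambda R^4s^5\min(|z|^{55},|z|).$$

The term containing $\hat g$ then dominates $\hat k'$. If $|z|<C's$, both terms are $O(\lambda R^4s^{60})$. Always $|\hat k''|\le C\lambda R^4s^{55}=C\lambda^4/t$. Hence $\hat k\ge0$ for a suitable $C_2$.

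The same estimates give

$$|\hat k|\le C\lambda R^4(|z|+s)^{55}. \tag{3.8}$$

Finally, $|z|\le Cs^3\varepsilon M(x)$ by (ii), and (3.6) follows. ∎

## 4. REMOVAL OF THE CUTOFFS

Let $L,\Lambda$ be finite at first. Give the trees with roots in $[1,\Lambda]\times\mathbb T$ the measure $d\tau=P_{t,x}(d\tau)\,dx\,dt/t$. Let $\mathcal P_{L,\Lambda}$ be the Gaussian law of $w$, weighted by $\exp(-\int\hat k\,d\tau)$ and normalized. By (2.7) and (2.11), under $\mathcal P_{L,\Lambda}$ the field $\varphi_\Lambda$ has the law of $X_\Lambda$ weighted by $e^{-U_\Lambda}$.

Put $\beta(\tau)=C_0\lambda^4t^{-1}(1+\rho(\tau))^{165}$. We shift the exponent and expand it as in [19], leaving the part of $\hat k$ above $\beta$ unexpanded:

$$e^{-\int\hat k\,d\tau}=e^{-\int\beta\,d\tau}\,e^{-\int(\hat k-\beta)_+d\tau}\sum_{n\ge0}\frac1{n!}\Big(\int(1-\hat k/\beta)_+\,\beta\,d\tau\Big)^n. \tag{4.1}$$

A *cell* is a cube $n+[0,1)^3$, $n\in Z^3$, taken modulo $L$. There are two kinds of *marks* $e$. Each has a support, a size $\|e\|\ge|\operatorname{supp}e|$, and an intensity $\nu$.

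- A tree has intensity $\beta\,d\tau$. Its support consists of the cells of its sites.
- A defect $(i,w_i)$ has as intensity the standard normal law on $|w_i|>b_i$, divided by the normal probability of $[-b_i,b_i]$. Its support consists of the cells that meet the closed ball of radius $2|w_i|^{1/3}$ about $c$. Its size is $C|w_i|$, with a fixed $C\ge1$.

Two marks are adjacent if their supports meet. A *polymer* $\gamma$ is a nonempty finite connected set of marks, together with values of the remaining $w_i$ centered in its support. These values have independent normal laws conditioned on $|w_i|\le b_i$, and are generated only when needed. Put $\|\gamma\|=\sum_{e\in\gamma}\|e\|$ and

$$\omega(\gamma)=1_{\{\text{defect indices distinct}\}}\prod_{\tau\in\gamma}(1-\hat k/\beta)_+\ \exp\Big(-\int_{\operatorname{supp}\tau\subset\operatorname{supp}\gamma}(\hat k-\beta)_+\,d\tau\Big), \tag{4.2}$$

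where $\hat k$ is computed from the data of $\gamma$ alone. By (3.6), $0\le\omega\le1$.

The *activity* $\bar\nu$ on polymers with $n$ marks is $\omega\,\nu^{\otimes n}/n!$ times the conditioned normal laws. The *gas* in a set $G$ of cells is the Poisson process with intensity $\bar\nu$ of polymers supported in $G$, conditioned on disjoint supports. Let $Z(G)$ be its partition function, normalized so that the empty configuration has weight 1.

**PROPOSITION 4.** *Draw the gas on the whole torus, and give the variables in uncovered cells their conditioned normal laws. The resulting array has law $\mathcal P_{L,\Lambda}$.*

*Proof.* The defect probabilities are summable. Decompose the Gaussian law according to its finite set of defects, and insert (4.1). Up to a constant, this gives an integral over finite sets of marks with respect to $\sum_n\nu^{\otimes n}/n!$. We must show that its integrand is the product of (4.2) over the connected components.

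The value $\hat k(\tau)$ depends only on the variables drawn by $\tau$ and on the defects near its sites. The support of any defect involved meets that of $\tau$. Thus $\hat k(\tau)$ is determined by a component whenever $\operatorname{supp}\tau$ lies in the support of that component.

Suppose now that $\hat k(\tau)>\beta(\tau)$. Then (3.6) gives $\varepsilon M(x)>(1+\rho)^3$. So there is a defect near $x$ with $|w_i|^{1/3}>\rho$, and its support contains that of $\tau$. The unexpanded integral in (4.1) therefore splits over the components as stated. ∎

The following algorithm makes sense for infinite cutoffs as well. It is called for sets $G$ with finite complement.

**PROPOSITION 5.** *There is a procedure $\mathrm{Cover}(G,B)$, for a cell $B\in G$, whose expected cost is bounded uniformly in $G,B,L,\Lambda$. For finite cutoffs it returns the polymer covering $B$ in the gas in $G$, or $\emptyset$ if there is none, with the correct law. The size of the returned polymer has a uniformly bounded exponential moment.*

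*Proof.* We construct in turn a mark, a polymer and the procedure.

*Marks.* On marks rooted or centered in one cell,

$$e^{2\|e\|}\,\nu(de)\le\varepsilon\,P^\sharp(de). \tag{4.3}$$

Here $P^\sharp$ is an explicit probability law, an equal mixture of one on trees and one on defects, under which $\|e\|$ has bounded moments of all orders.

For trees, draw $t\ge1$ with density $t^{-2}$, draw $x$ uniformly, and use $P^*_{t,x}$. Then (4.3) follows from (3.5) and $\lambda^4=o(\varepsilon)$. For defects, draw $j,l$ geometrically, the index uniformly among the at most $8^j2^l$ possibilities, and $w_i$ from $N(0,2)$. Then use $e^{C|w|-w^2/2}\le C'e^{-w^2/4-b_i^2/8}$ for $|w|>b_i$.

An *attempt* at a cell $B'$ draws $e$ from $P^\sharp$ and accepts it with probability $\varepsilon^{-1}|\operatorname{supp}e|\,e^{\|e\|}d\nu/dP^\sharp\le1$. It then translates $e$ so that a uniformly chosen cell of its support becomes $B'$. By translation invariance, the accepted mark has the subprobability law $\varepsilon^{-1}e^{\|e\|}\nu$ on marks covering $B'$.

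*Polymers.* Start with $B$ as the only reached cell. Process the reached cells one at a time, always taking the first unprocessed one in a fixed order of $Z^3$. (On the torus, cells are ordered by their first representatives.) At each cell make a Poisson$(\varepsilon)$ number of attempts. Abort if an attempt fails, or if its mark meets a cell processed earlier. Otherwise declare the supports of the new marks reached. Abort also if no mark is produced at all.

The exploration is dominated by a branching process with mean offspring $C\varepsilon$. A connected set of marks covering $B$ arises in exactly one way, since each mark must be produced at the first processed cell of its support. The output law is therefore

$$e^{\|\gamma\|-\varepsilon|\operatorname{supp}\gamma|}\,\nu^{\otimes n}/n! .$$

Accept the output with probability $e^{\varepsilon|\operatorname{supp}\gamma|-\|\gamma\|}\le e^{-\|\gamma\|/2}$, and after that with probability $\omega(\gamma)$.

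For the exponential in (4.2), generate a Poisson process of trees rooted in $\operatorname{supp}\gamma$, with intensity $C_0\lambda^4t^{-1}(1+\|\gamma\|)^{55}d\tau$. Thin it to the intensity appearing in (4.2), which is possible by (3.6), and accept if nothing remains. The expected cost of this test is polynomial in $\|\gamma\|$.

We have obtained, at bounded expected cost, a *proposal* with the subprobability law $\bar\nu_B$, the restriction of $\bar\nu$ to polymers covering $B$. The construction also shows that

$$\int|\operatorname{supp}\gamma|\,d\bar\nu_B\le C\varepsilon,\qquad\int e^{\|\gamma\|/2}\,d\bar\nu_B\le1. \tag{4.4}$$

*The procedure.* Repeat the following round until something is returned.

1. With probability $1/2$, return $\emptyset$.
2. Otherwise make a proposal. End the round if it fails or if its support is not contained in $G$.
3. Let $B=B_1,\dots,B_m$ be the cells of the proposed $\gamma$. Call $\mathrm{Cover}(G\setminus\{B_1,\dots,B_{i-1}\},B_i)$ independently for $i=2,\dots,m$. If all calls give $\emptyset$, return $\gamma$. The results of these calls are otherwise discarded.

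The number of rounds is at most the waiting time for success in step 1. By (4.4), the recursion is dominated by a subcritical branching process. This bounds the expected cost.

For finite $G$, argue by induction on $|G|$. Step 3 succeeds with the telescoping probability $Z(G\setminus\operatorname{supp}\gamma)/Z(G\setminus B)$. Thus $\emptyset$ and $\gamma$ are returned with probabilities proportional to

$$Z(G\setminus B)\qquad\text{and}\qquad Z(G\setminus\operatorname{supp}\gamma)\,\bar\nu_B(d\gamma),$$

as required. For all cutoffs, the law of a returned polymer is at most $\bar\nu_B$, so (4.4) gives the last assertion. ∎

*Proof of the Theorem, (i)–(iii).* To reveal the gas, keep the set $G$ of undecided cells. When a cell $B\in G$ is needed, call $\mathrm{Cover}(G,B)$ and remove $B$, or the returned support, from $G$. This determines all defects near points of $B$. For finite cutoffs, the remaining configuration is the gas in the new $G$.

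Use the same random numbers for all cutoffs, and fix a finite list of cells. The run with $L=\Lambda=\infty$ is almost surely finite. For large $L,\Lambda$, no periodic identification affects it, and all scales drawn are below $\Lambda$. The weights of the rules converge. Every decision involving them compares a continuous function of them with a fresh uniform number. So the runs almost surely have the same outcome for all large $L,\Lambda$. The same reasoning applies to $\Lambda\to\infty$ with $L$ fixed.

Revealing all cells in a fixed order thus defines an array $w$ for infinite cutoffs, as a local limit. On the torus the revealed law does not depend on the order of the cells, and this passes to the limit. Hence every call samples the conditional law given what has been revealed. Cells may therefore be requested in any order, including an adaptive one.

By Proposition 5, $M(x)$ has moments of all orders, uniformly in $x,L,\Lambda$. Let $M_0$ be $1/\varepsilon$ plus the size of the polymer covering the origin, if there is one. A defect near $x$ with $|w_i|>|x|^3$ covers the origin, so

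$$M(x)\le M_0+|x|^3. \tag{4.5}$$

Put $t_j=\min(2^{j+2},\Lambda)$ and

$$\varphi(f)=\sum_{j\ge0}\int_{R^3}(1-\Delta)f(x)\,(Q_j^2\varphi_{t_j})(x)\,dx. \tag{4.6}$$

By (4.5) and Proposition 3(ii), this is a tempered distribution. For finite cutoffs it equals $\varphi_\Lambda(f)$, since $\sum_j(1-\Delta)Q_j^2=1$ and $Q_j\Gamma_t=0$ for $t\ge2^{j+2}$.

To measure $\varphi(f)$, draw $j$ with probability $2^{-j-1}$. Draw $x$ with density $p_*(x-x_0)$, where $x_0$ is any center chosen for $f$. Draw $(\xi,y)$ from (2.1) for $Q_j^2$. With a reading $\hat\varphi$, return

$$\Xi=2^{j+1}\,\xi\,\frac{(1-\Delta)f(x)}{p_*(x-x_0)}\,\hat\varphi_{t_j}(x+y).$$

Then $E(\Xi\mid w)=\varphi(f)$. Since $|\xi|\le C4^{-j}$ and $a<1$, we have $|\Xi|\le C_fM(x+y)$. The cells needed are chosen independently of $w$. Propositions 3(i) and 5 therefore bound the expected cost, including the sums over near defects. With $\mathcal G=\sigma(w)$ and $\mu$ the law of (4.6) for $L=\Lambda=\infty$, this proves (ii).

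Under the coupling, the measurements converge almost surely as the cutoffs are removed, and they are bounded in every $L^r$. Hence the variables $\varphi(f)$ converge in every $L^r$.

To prove (i), it remains to replace $U_\Lambda$ by $V$ at fixed $L$. Let $t=\Lambda$ and $\delta=V(\varphi_\Lambda)-U_\Lambda(\varphi_\Lambda)$. Then

$$\delta=\lambda R^4\int(z^4-v(z))+b\int(\varphi_\Lambda^2-\psi^2),\qquad|b|\le C\lambda R^2s^5,$$

where $b$ is the quadratic coefficient in (1.1), bounded by (2.8). The function $z^4-v$ is comparable to $\min(|z|^{60},z^4)$. By (2.9), the second integral is at most $CR^2\int\min(|z|^{55},z^2)$ in modulus. Splitting at $|z|=C's$, as in Proposition 3, gives

$$\delta\ge-CL^3,\qquad|\delta|\le C\lambda^4\Lambda^{-1}\int_{\mathbb T}(\varepsilon M)^{55}dx .$$

So $e^{-\delta}$ is bounded and tends to 1 in probability as $\Lambda\to\infty$. Weighting by it produces $\mu_{L,\Lambda}$, which proves (i).

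For (iii) we use the randomization of [7]. Take $2^l$ measurements of the vector $(\varphi(f_1),\dots,\varphi(f_n))$ for the same $w$. For $l\ge1$, let $d_l$ be $F$ at their average, minus the mean of $F$ at the two half-averages. Let $d_0$ be $F$ at a single measurement. Taylor's formula and the moment bounds give $Ed_l^2=O(4^{-l})$. The sum $\sum_lEd_l$ telescopes to (1.2). Draw $l$ with probability $\pi_l\propto2^{-3l/2}$ and return $d_l/\pi_l$. Both the variance and the expected cost are finite. ∎

## 5. EXACT SAMPLES

The numbers $\varphi(f)$ are so far accessible only through measurements. We make finitely many of them explicit by redrawing them from their conditional law. In this section $|y|$ is the $\ell^1$ norm on $R^n$, and constants may depend on $\lambda$, $n$, $N$ and the points $x_l$.

We use Huber's theorem [15, Theorem 1]. Let $K>1$ and $\delta\in(0,1)$ be known, and let a coin have unknown success probability $u\le(1-\delta)/K$. Then a coin with success probability $Ku$ can be generated from at most $9.5K/\delta$ tosses on average. His algorithm needs a bounded number of further operations per toss.

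**PROPOSITION 6.** *Let $H:R^n\to R$ satisfy $H(0)=0$, and let $A\ge2$ be known. Suppose that $H(y)-H(y')$ has an unbiased estimator that is bounded in modulus by*
$$A(1+|y|+|y'|)^{55}|y-y'|,$$
*and that for $y'=0$ is at least $2|y|-A$. Then the density proportional to $e^{-H}$ can be sampled exactly, with an expected number of operations and estimator calls polynomial in $A$.*

*Proof.* An estimator with values in $[0,K]$ and mean $u$ yields an $e^{-u}$-coin by Poisson thinning, with $K$ calls on average.

Divide a centered cube of side about $C'A$ into boxes of side $\ell=cA^{-56}$, one of them centered at 0. Take $c$ to be a small multiple of $(C')^{-55}$. Then the estimator between a point and the center of its box is bounded by 1. For large $C'$, we also have $e^{A-|y|}\le(\ell/2)^n$ outside the cube.

Give each box the weight $e^{-H(\text{center})}$, and give the exterior the weight 1. We choose among these $m$ alternatives in proportion to their weights, following [10]. The weights are proportional to $e^{Ku_i}$, where $u_i$-coins are available and $K\ge2$ is polynomial in $A$.

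Let $\bar u$ be the expected maximum of the empirical means from $\lceil mK^2\rceil$ tosses of each coin. Then $\max u_i\le\bar u\le\max u_i+1/K$, and a $\bar u$-coin is available. Hence so is a coin with probability $(u_i+1-\bar u)/2\le1/2$. Huber's theorem turns it into one with probability $\frac K{K+1}(u_i+1-\bar u)$. A Poisson$(K+1)$ number of these coins all succeed with probability $e^{K(u_i-\bar u)-1}$. Rejection from a uniform $i$ therefore makes the required choice in at most $e^2m$ trials on average.

If a box is chosen, draw $y$ uniformly in it and accept with probability $e^{H(\text{center})-H(y)-1}$. If the exterior is chosen, draw $y$ with density $2^{-n}e^{-|y|}$. Reject it if it lies in the cube, and otherwise accept with probability $(2/\ell)^ne^{|y|-H(y)-1}$. The assumed bounds allow both tests to be made by Poisson thinning.

In either case the accepted point contributes the density $\ell^{-n}e^{-H(y)-1}$, divided by the total weight. A box is chosen with probability at least $1/2$, and is then accepted with probability at least $e^{-2}$. Repeating until acceptance proves the claim. ∎

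*Proof of the Theorem, (iv).* Let $f_l$ be the kernel of $\varrho(k/N)$ centered at $x_l$, and put $Y=(\varphi(f_l))_{l\le n}$. Then $Y=(\varphi_t(f_l))_l$ for $t\ge4N$. The matrix $\Sigma_{ll'}=\langle f_l,(1-\Delta)^{-1}f_{l'}\rangle$ is positive definite, since the $x_l$ are distinct. Put

$$h=\Sigma^{-1}\big((1-\Delta)^{-1}f_l\big)_l .$$

For finite large $L$, use periodized kernels in $\Sigma$ and $h$, and let $x$ range over the centered period cell. Then $|h(x)|\le C(1+|x|)^{-q}$ uniformly.

The vector $Y$ has an unbiased estimator $\hat Y$ with $|\hat Y-Y|\le C$ for every outcome. Indeed, the smoothed coefficients $e_i(4N,\cdot)$ still satisfy (3.2), so the construction of $\hat X$ applies to them. The drift part is estimated by (2.1) and the bounded drift term of a reading. Fix a power of two $T\ge4N$ so large that $|h(x)\cdot(\hat Y-Y)|\le\sigma_T$ for all $x$.

For $y\in R^n$, let $\varphi^y$ be obtained from (2.10) by adding $h\cdot(y-Y)$ to $X_t$ for $t\ge T$. Its readings are obtained by adding $h(x)\cdot(y-\hat Y)$, with a fresh $\hat Y$, to each $\hat X_t(x)$ with $t\ge T$. This adds at most $\sigma$ to their errors. Hence (3.7), (3.8), unbiasedness and nonnegativity remain valid. Write $\hat k^y$ for the resulting estimator of the killing rate.

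Let the cutoffs be finite and $\Lambda>T$. Apply (2.11) on $[1,T]$. Under $\mathcal P_{L,\Lambda}$, the field $\varphi_T$ and the increments of $X$ after $T$ have, with respect to their free Gaussian law, a density proportional to

$$\exp\Big(-U_T(\varphi_T)-\int_T^\Lambda\mathcal HU_t(\varphi_t)\frac{dt}t\Big).$$

Under that Gaussian law, $Y$ is independent of $\varphi_T-h\cdot Y$ and of the increments. Its conditional density given these variables is therefore proportional to $e^{-H}$, where

$$H(y)=\tfrac12y\cdot\Sigma^{-1}y+\int_0^1\langle\nabla U_T(\varphi_T^{\theta y}),h\cdot y\rangle\,d\theta+\int_T^\Lambda\!\!\int E(\hat k^y-\hat k^0\mid w)\,dx\,\frac{dt}t. \tag{5.1}$$

We now check the assumptions of Proposition 6, uniformly in the cutoffs and including infinite ones. Differences of the second term have an estimator bounded by $C|y-y'|$, since $\nabla U_T$ is a plain expression and $h$ decays rapidly.

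For the third term, note that $|Y|\le CM_0$. By (3.8) and (4.5),

$$0\le\hat k^y\le Ct^{-1}(M_0+|x|^3+|y|)^{55}. \tag{5.2}$$

Fix the tree and the copies of $\hat Y$. Move $y$ into the complex domain, changing $h\cdot y$ by at most 1 at every site. By the induction in Proposition 3(ii), all readings stay within $(C_1+4)\sigma$ of the original real field. Thus $\hat k^y$ is holomorphic there, and its modulus obeys (5.2). At every site, $|h|\le C(1+\rho)^q(1+|x|)^{-q}$. Cauchy's estimate gives

$$|\partial_y\hat k^y|\le Ct^{-1}(M_0+|x|^3+|y|)^{55}(1+\rho)^q(1+|x|)^{-q}. \tag{5.3}$$

Draw $t\ge T$ with density $Tt^{-2}$, draw $x$ with density $p_*$, and draw the tree from $P^*_{t,x}$. Let $\hat K(y)$ be $\hat k^y$ times the importance weight. Then $\hat K(y)-\hat K(y')$ is unbiased for the difference of the third term. With $d=1+|x|$, (3.5), (5.2) and (5.3) give

$$\hat K(y)\ge0,\qquad\hat K(0)\le CM_0^{55}d^{169},\qquad|\partial_y\hat K|\le C(M_0+|y|)^{55}d^{169-q}.$$

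The last inequality is the required Lipschitz bound. Since $q\ge56\cdot169$, we also obtain

$$\hat K(y)-\hat K(0)\ge-CM_0^{55}\min\big(d^{169},(1+|y|)^{56}d^{169-q}\big)\ge-CM_0^{55}(1+|y|).$$

For the second inequality, distinguish whether $d^{169}\le1+|y|$. The quadratic term of (5.1) dominates this loss, so Proposition 6 applies with $A=CM_0^{110}$.

Under the coupling of Section 4, $M_0$ is eventually constant, and the estimators converge as $L,\Lambda\to\infty$. By the bounds just proved, $H$ converges pointwise and the normalized densities converge in $L^1$. For finite cutoffs, the law of $Y$ is the average of these densities over $w$. The same therefore holds under $\mu$.

The algorithm reveals the cell of the origin, computes $A$, and applies Proposition 6, revealing further cells as needed. Given $w$, the expected number of estimator calls is polynomial in $M_0$. Each call requests a bounded expected number of cells, and each request has bounded conditional expected cost. The conditional mean of the remaining cost of a call, given $w$, is square integrable by Propositions 3(i) and 5. Since $M_0$ has all moments, the total expected cost is finite. ∎

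## 6. CONCLUDING REMARKS

Independent repetitions of the estimators in (ii) and (iii) obey the central limit theorem about the value (1.2) itself. A root mean square error $\delta$ is reached at expected cost $O(\delta^{-2})$, with no extrapolation in the cutoff or the volume and no equilibration period. The cost of measuring one realization at $n$ places is $O(n)$, however far apart they are.

The argument depends on the sign of $g$. Raising the saturation level $R$ increases the potential where the field is large, and this increase exceeds the errors caused by the saturation, up to a remainder that is summable over scales. Large fields then appear only as killing. They can be left in the exponential, while the rest is expanded.

The result has definite limits. The threshold $\lambda_0$ given by the proof is extremely small, and no numerical experiments have been made. The cost in (iv) is only shown to be finite, and its growth with $n$ and $N$ is not estimated. The cost model is that of exact real arithmetic, and bit complexity is not treated. The main question left open is whether such an algorithm exists throughout the single-phase region, where the polymer gas need not be dilute.
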